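\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{\LARGE \bf When More Rationality Means Fewer Stable States:\\
Two-Strategy Logit Learning with Additive Heterogeneity\\
and Karlin's Total Positivity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When identical agents play a two-strategy population game, the number of fixed points of the logit dynamics never falls as the rationality level $\beta$ rises. We determine what remains of this rule when each agent adds a personal bias, drawn from an arbitrary distribution, to a common payoff matrix. The answer is arithmetic. For $\rho>1$, there is such a game with $a$ stable fixed points at level $\beta$ and $b$ at level $\rho\beta$ if and only if either $a\le b$, or $\rho$ is not an integer and $\rho<2b$. Thus doubling the rationality level never reduces the count, whereas multiplying it by $1.99$ can reduce any count to one. At finitely many levels that differ by factors of less than two, every list of positive counts occurs. The proof rests on a result of independent interest: the kernel of the positive $\alpha$-stable semigroup is totally positive of order $n$ if and only if $1/\alpha$ is an integer or is at least $n$. This answers a question of Karlin and confirms the range conjectured by Simon.
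\end{abstract}

\section{Introduction}

Evolutionary game theory derives the behavior of a large population from the rule by which its members revise their strategies \cite{sandholm}. Under \emph{logit learning}, an agent favors strategies with higher payoffs to a degree set by a rationality level $\beta\ge0$. The fixed points of the resulting dynamics are the logit equilibria \cite{mp}, and the stable ones are the conventions on which the population can settle. It is therefore basic to ask how their number changes when agents become better informed.

For identical agents and two strategies, Gavin, Cao and Paarporn \cite{gcp} answer this question with the $r$-Lambert function. Coordination games pass once from one fixed point to three, and all other games keep a single one. Two rules can be read from their result: there are never more logit fixed points than Nash equilibria, and more rationality never means fewer fixed points. For wider classes of games, previous work gives bifurcation studies of particular examples \cite{ho}, stability results for low and high rationality and for monotone games \cite{cc}, and a sharp spectral condition for uniqueness \cite{wang}. These results do not give a general comparison of the counts at two finite levels.

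This paper makes that comparison for agents who differ in their preferences. As in threshold and social interaction models \cite{granovetter,bd}, each agent has a personal bias toward one of the two strategies. The payoff matrix and the rationality level are common to all agents, and the distribution of biases is arbitrary. Such a population can have any number of stable states.

Our main contribution is an exact description of when this number can fall. The first rule above remains true, but the second survives only for certain ratios of rationality levels. Multiplying $\beta$ by an integer never lowers the number of stable states. Multiplying it by a non-integer $\rho>1$ can lower any larger number to $\lfloor\rho/2\rfloor+1$, and no fall ends below that value. We also classify the possible counts at finitely many levels. This classification is exact when the levels differ by factors of less than two, and holds up to an additive constant in general.

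The tool is total positivity. Lowering $\beta$ smooths the vector field by a convolution, and the issue is whether this smoothing can create zeros. Gaussian smoothing cannot, a fact used in statistics and image analysis \cite{silverman,babaud}. For logit learning, the kernel is built from the positive stable law of index $\alpha=1/\rho$. Karlin \cite{karlin} noted that the stable kernel is totally positive of every order when $\rho$ is an integer, and asked about finite orders for other $\rho$. Simon settled order two \cite{simon11}. In \cite{simon14} he showed that order $n$ requires $\rho$ to be an integer or at least $n$, and conjectured the converse. He proved it for the symmetrized kernel when $\rho$ exceeds a bound of order $n^2$. We prove the converse in the whole range, for both kernels, and know of no earlier proof.

Section \ref{sec:prelim} gives the background and Section \ref{sec:problem} states the problem. Section \ref{sec:analysis} presents the results, Section \ref{sec:examples} illustrates them, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

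\section{Preliminaries}\label{sec:prelim}

A unit mass of agents chooses between strategies 1 and 2, and $x\in[0,1]$ is the share using strategy 1. The common payoff matrix is
\[
A=\begin{bmatrix}R&S\\T&P\end{bmatrix}.
\]
As in \cite{gcp}, put $\delta_{SP}=S-P$, $\delta_{RT}=R-T$ and $m=\delta_{RT}-\delta_{SP}$. The advantage of strategy 1 under $A$ is then $g(x)=mx+\delta_{SP}$.

An agent of \emph{type} $\theta\in\R$ receives an additional payoff $\theta$ from strategy 1. Types are distributed according to a Borel probability measure $\mu$. Throughout, a \emph{game} is a pair $(A,\mu)$. The games of \cite{gcp} are those with a single type.

\begin{definition}
A state $x$ is a \emph{Nash equilibrium} if
\[
\mu\{\theta:g(x)+\theta>0\}\le x\le\mu\{\theta:g(x)+\theta\ge0\}.
\]
\end{definition}

\subsection{Total positivity}

A kernel $K(u,v)$ is \emph{totally positive of order $n$} if $\det[K(u_i,v_j)]\ge0$ whenever $u_1<\dots<u_d$, $v_1<\dots<v_d$ and $d\le n$. A probability density $k$ is $\mathrm{PF}_n$ if $k(u-v)$ has this property, and \emph{strictly} $\mathrm{PF}_n$ if all these determinants are positive. Let $V(h)$ be the number of sign changes of a function $h$, with zero values ignored. We use three classical facts.

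\smallskip\noindent\textbf{(F1)} \emph{Composition} \cite[Ch.~1]{karlin}. For continuous bounded densities $k_1,k_2$, the determinant $\det[(k_1*k_2)(u_i-v_j)]$ equals
\[
\int_{y_1<\dots<y_d}\det[k_1(u_i-y_l)]\,\det[k_2(y_l-v_j)]\,dy .
\]
Hence convolution preserves $\mathrm{PF}_n$. So do reflection, translation and rescaling.

\smallskip\noindent\textbf{(F2)} \emph{Variation diminishing} \cite[Ch.~5]{karlin}. If $k$ is $\mathrm{PF}_n$, $V(h)\le n-1$, and $k*h$ converges absolutely, then $V(k*h)\le V(h)$.

\smallskip\noindent\textbf{(F3)} \emph{Pure poles} \cite{sw}. The \emph{transform} of $k$ is $\int e^{-wu}k(u)\,du$ for imaginary $w$. Put $\omega(y)=(1+y)e^{-y}$. If $p_j>0$, $\sum p_j^{-2}<\infty$ and $\sum p_j^{-1}=\infty$, then $\prod_j\omega(w/p_j)^{-1}$ is the transform of a continuous density that is strictly $\mathrm{PF}_n$ for every $n$.

\section{Problem Description}\label{sec:problem}

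Let $\sigma(y)=e^y/(1+e^y)$. Under the logit protocol, the share $x_\theta$ of type $\theta$ using strategy 1 obeys
\[
\dot x_\theta=\sigma\big(\beta(g(x)+\theta)\big)-x_\theta .
\]
As in \cite{es}, averaging over types gives a closed equation,
\begin{equation}\label{eq:dyn}
\dot x=f_\beta(x):=\int\sigma\big(\beta(g(x)+\theta)\big)\,d\mu(\theta)-x .
\end{equation}
The fixed points of the two systems correspond, and every $x_\theta$ converges when $x$ does. It is therefore enough to study \eqref{eq:dyn}.

The function $f_\beta$ is real analytic, positive for $x\le0$ and negative for $x\ge1$, so it has finitely many zeros. Let $N(\beta)$ be the number of fixed points \emph{counted with multiplicity}. Let $s(\beta)$ be the number that are \emph{stable}, by which we always mean asymptotically stable. The stable fixed points are those where $f_\beta$ passes from positive to negative, so
\begin{equation}\label{eq:count}
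1\le 2s(\beta)-1=V(f_\beta)\le N(\beta).
\end{equation}
If $m\le0$, then $f_\beta'\le-1$ and $N(\beta)=s(\beta)=1$. Only the case $m>0$ needs analysis.

Our problem is to find all relations between the values of $s$ at different levels that hold in every game. To show that no further relation holds, we use the following notion.

\begin{definition}
Positive integers $(a_1,\dots,a_k)$ are \emph{realizable} at levels $(\beta_1,\dots,\beta_k)$ if some game with finitely many types has $s(\beta_i)=a_i$ and $N(\beta_i)=2a_i-1$ for every $i$.
\end{definition}

In such a game all fixed points at these levels are hyperbolic, so the counts persist under small changes of the payoffs and the levels.

\section{Analysis}\label{sec:analysis}

We begin by comparing a finite level with full rationality.

\begin{theorem}[Fixed Points and Nash Equilibria]\label{thm:nash}
In every game and for every $\beta>0$, $N(\beta)$ is at most the number of Nash equilibria.
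\end{theorem}
\begin{proof}See Appendix \ref{ap:nash}.\end{proof}

This follows from the classical total positivity of the logistic density. Comparing two finite levels requires a different kernel.

\subsection{Change of Rationality as a Convolution}

Assume $m>0$. Put $u=m(x-\frac12)$ and $\tau=-\theta-g(\frac12)$, so that $g(x)+\theta=u-\tau$. Let $G$ be the distribution function of $\tau$, and define
\[
H(u)=G(u)-\frac um-\frac12,\qquad
\ell_\beta(u)=\frac{\beta e^{\beta u}}{(1+e^{\beta u})^2}.
\]
The logistic density $\ell_\beta$ has mean zero. In the variable $u$, the vector field $f_\beta$ is therefore
\begin{equation}\label{eq:F}
F_\beta=\ell_\beta*H .
\end{equation}

For $\rho>1$, let $Z$ be the positive stable variable of index $\alpha=1/\rho$, defined by $\mathbb E\,e^{-\lambda Z}=e^{-\lambda^\alpha}$. The density $q_\rho$ of $\log Z$ has transform
\begin{equation}\label{eq:gamma}
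\frac{\Gamma(1+\rho w)}{\Gamma(1+w)} .
\end{equation}
This law also underlies the nested logit model \cite{cardell}. The convolution of $q_\rho$ with its reflection is
\[
k_\rho(u)=\frac{\sin(\pi/\rho)}{2\pi\,[\cosh(u/\rho)+\cos(\pi/\rho)]}.
\]
The transform of $\ell_\beta$ is $\Gamma(1+w/\beta)\Gamma(1-w/\beta)$. With $K(u)=\rho\beta\,k_\rho(\rho\beta u)$, comparing transforms gives
\begin{equation}\label{eq:conv}
\ell_\beta=K*\ell_{\rho\beta},\qquad F_\beta=K*F_{\rho\beta}.
\end{equation}
By (F2), we need the order of total positivity of $k_\rho$.

\begin{theorem}[Total Positivity of Stable Kernels]\label{thm:tp}
For $\rho>1$ and an integer $n\ge2$, the following are equivalent:
\begin{enumerate}
\item $\rho$ is an integer or $\rho\ge n$;
\item $q_\rho$ is strictly $\mathrm{PF}_n$;
\item $q_\rho$ is $\mathrm{PF}_n$;
\item $k_\rho$ is $\mathrm{PF}_n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{ap:tp}.\end{proof}

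The positive $\alpha$-stable semigroup has density $y^{-1}q_\rho(\log y-\rho\log t)$ at time $t>0$ and position $y>0$. Theorem \ref{thm:tp} therefore determines its order of total positivity in $(t,y)$, which is Karlin's question. The integer case and the necessity of condition 1 were known \cite{karlin,simon14}. The new part is sufficiency for every real $\rho\ge n$. Its proof shows that one zero of a transform is harmless at order $n$ if it is accompanied by $n$ poles that are no farther from the origin. The function \eqref{eq:gamma} has $\rho$ poles per zero.

\subsection{Quantity of Fixed Points at Two Levels}

\begin{theorem}[The Monotonicity Law]\label{thm:law}
Let $\beta>0$ and $\rho>1$. In every game, if $\rho$ is an integer or $\rho\ge2s(\rho\beta)$, then
\[
N(\beta)\le2s(\rho\beta)-1 .
\]
In particular, $N(\beta)\le N(\rho\beta)$ and $s(\beta)\le s(\rho\beta)$ in these cases.
\end{theorem}
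\begin{proof}See Appendix \ref{ap:law}.\end{proof}

It follows that, for every real $\rho>1$,
\begin{equation}\label{eq:min}
s(\rho\beta)\ge\min\{s(\beta),\ \lfloor\rho/2\rfloor+1\}.
\end{equation}
Also, a game with only one stable state at some level has a unique, globally stable fixed point at every level at most half as large. The next result shows that there is no other restriction on the two counts.

\begin{theorem}[Classification at Two Levels]\label{thm:two}
Let $\beta>0$ and $\rho>1$, and let $a,b$ be positive integers. A game with $s(\beta)=a$ and $s(\rho\beta)=b$ exists if and only if
\begin{itemize}
\item $a\le b$; or
\item $\rho$ is not an integer and $\rho<2b$.
\end{itemize}
In both cases $(a,b)$ is realizable at $(\beta,\rho\beta)$.
\end{theorem}
\begin{proof}See Appendix \ref{ap:two}.\end{proof}

There is thus no intermediate regime. The count at the higher level either bounds the count at the lower level exactly, or places no bound on it at all.

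\subsection{Quantity of Fixed Points at Many Levels}

\begin{theorem}[Classification at Many Levels]\label{thm:many}
Let $0<\beta_1<\dots<\beta_k$.
\begin{enumerate}
\item If $\beta_k<2\beta_1$, then every list of $k$ positive integers is realizable at these levels.
\item In general, there is a constant $C$, depending only on the levels, such that $(a_1,\dots,a_k)$ is realizable whenever $a_i\ge C$ for all $i$, and $a_j\ge a_i+C$ for all $i<j$ with $\beta_j/\beta_i\in\Z$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{ap:many}.\end{proof}

By part 1, a suitable game loses and regains uniqueness any prescribed number of times in any given interval of positive levels. Part 2 should be compared with the necessary condition $a_j\ge a_i$ of Theorem \ref{thm:law}. Up to an additive constant, divisibility is the only obstruction.

\section{Examples}\label{sec:examples}

Table \ref{tab} lists the first cases of Theorem \ref{thm:two}. For instance, a population with a thousand stable states has at least a thousand after its rationality level is tripled. It may have only two after the level is multiplied by $3.5$, but it cannot have only one.

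\begin{table}[ht]
\centering
\begin{tabular}{cl}
$b$ & Ratios $\rho>1$\\ \hline
1 & $[2,\infty)$\\
2 & $\{2,3\}\cup[4,\infty)$\\
3 & $\{2,3,4,5\}\cup[6,\infty)$
\end{tabular}
\caption{The ratios for which $s(\rho\beta)=b$ forces $s(\beta)\le b$.}\label{tab}
\end{table}

The case $\beta=1$, $1<\rho<2$ shows how stable states disappear. Suppose that $H$ contains a narrow feature resembling $\delta_0'+\delta_0$, where $\delta_0$ is the Dirac mass. At the two levels it contributes
\[
\ell_1'+\ell_1=\frac{2e^u}{(1+e^u)^3},\qquad
\ell_\rho'+\ell_\rho=\Big(1-\rho\tanh\frac{\rho u}2\Big)\ell_\rho .
\]
As $u\to\infty$, these decay like $e^{-2u}$ and $e^{-\rho u}$. Owing to a cancellation, the feature reaches \emph{farther} among the more rational agents. Now place an oscillation of size $e^{-\gamma T}$ at a large distance $T$, with $\rho<\gamma<2$. It creates fixed points at level $1$ and is masked at level $\rho$. At level $2$ the mask decays too quickly and the fixed points return, as Theorem \ref{thm:law} requires.

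\section{Conclusions}\label{sec:conclusion}

For two-strategy games with additive payoff heterogeneity, we determined exactly when raising the rationality level can reduce the number of stable logit fixed points. The monotone picture for identical agents holds along integer multiples of $\beta$, and for other ratios only up to the sharp cap in \eqref{eq:min}. That cap comes from the order of total positivity of a stable kernel, which we found for every index.

The results assume that $m$ and $\beta$ are common to all agents, and they do not cover three or more strategies. Our examples use a large $m$ and many types, and we have not tried to minimize either. An exact classification of small counts at three or more arbitrary levels remains open.

\appendix

The proofs use the lemmas of Appendices \ref{ap:zp}--\ref{ap:glue}, which are independent of the theorems.

\subsection{Proof of Theorem \ref{thm:nash}}\label{ap:nash}

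A Nash equilibrium always exists, so we may assume that $m>0$ and that there are finitely many. They correspond to the points with $H(u^-)\le0\le H(u)$.

Take finitely many points at which $H$ has alternating signs. By right continuity, we may take them to be continuity points of $H$. The graph of $H$ with its jumps filled in is connected, so a Nash equilibrium lies strictly between any two consecutive points. Hence $V(H)$ is at most the number of Nash equilibria.

By (F3) and the Weierstrass product, $\Gamma(1+w)$ is the transform of a density that is $\mathrm{PF}_n$ for all $n$. By (F1), $\ell_\beta$ is also $\mathrm{PF}_n$ for all $n$. Lemma \ref{lem:mult} and \eqref{eq:F} give $N(\beta)\le V(H)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:tp}}\label{ap:tp}

We first show that 1 implies 2. Up to a factor $e^{cw}$, which only translates the density, \eqref{eq:gamma} equals
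\begin{equation}\label{eq:prod}
\frac{\prod_{k\ge1}\omega(w/k)}{\prod_{j\ge1}\omega(\rho w/j)} .
\end{equation}
If $\rho$ is an integer, the numerator cancels against the factors with $j=\rho k$. The remaining indices $j$ have density $1-1/\rho>0$, so (F3) applies.

Otherwise $\rho>n$. To the $k$th factor of the numerator assign the $n$ indices
\[
J_k=\{\lfloor k\rho\rfloor-n+1,\dots,\lfloor k\rho\rfloor\}.
\]
These are disjoint sets of positive integers, because $\lfloor k\rho\rfloor-\lfloor(k-1)\rho\rfloor\ge n$. Moreover $j/\rho\le k$ for $j\in J_k$. By Lemma \ref{lem:zp}, the numerator and the assigned factors together form the transform of a continuous bounded $\mathrm{PF}_n$ density $k_2$.

The unassigned indices have density $1-n/\rho>0$. By (F3), their factors form the transform of a strictly $\mathrm{PF}_n$ density $k_1$. Thus $q_\rho$ is a translate of $k_1*k_2$. In (F1), the first determinant is positive. The second is continuous and nonnegative. It is not identically zero, since distinct translates of a density are linearly independent, as one sees by taking transforms. This proves 2.

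Clearly 2 implies 3, and 3 implies 4 by (F1).

Finally, suppose that 1 fails. Then $\rho$ is not an integer and $j=\lfloor\rho\rfloor\le n-1$. For any $t$, the explicit construction in Case 1 of Appendix \ref{ap:two} gives a profile $E$ with $V(E*\ell_{\rho\beta})=j$ and $V(E*\ell_\beta)=2t$. That construction does not use the present theorem. If $k_\rho$ were $\mathrm{PF}_n$, then \eqref{eq:conv} and (F2) would give $2t\le j$ for all $t$. Hence 4 fails. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:law}}\label{ap:law}

We may assume that $m>0$. Put $n=2s(\rho\beta)$, so that $V(F_{\rho\beta})=n-1$ by \eqref{eq:count}. By the hypothesis and Theorem \ref{thm:tp}, the kernel $K$ in \eqref{eq:conv} is $\mathrm{PF}_n$. Lemma \ref{lem:mult}, with $h=F_{\rho\beta}$, gives $N(\beta)\le n-1$. The other two inequalities follow from \eqref{eq:count}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:two}}\label{ap:two}

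Necessity is Theorem \ref{thm:law}. For sufficiency we use the terminology of Appendix \ref{ap:glue}, and write $\partial=d/du$. With $y=e^{\beta u}$, direct differentiation gives
\begin{equation}\label{eq:step}
(\partial+i\beta)\frac{y}{(1+y)^{i+1}}=\frac{(i+1)\beta y}{(1+y)^{i+2}} .
\end{equation}

\emph{Case 1: $a>b$, $\rho\notin\Z$ and $\rho<2b$.} Let $j=\lfloor\rho\rfloor$, and put
\[
Q(w)=\prod_{i=1}^j(w+i\beta),\qquad D=Q(\partial)\delta_0 .
\]
By \eqref{eq:step}, $D_\beta$ is a positive multiple of $y/(1+y)^{j+2}$. It has no zeros, and its rates are $(\beta,(j+1)\beta)$.

By \eqref{eq:tail}, $D_{\rho\beta}$ has rates $(\rho\beta,\rho\beta)$ and signs $(+,(-1)^j)$. It has exactly $j$ zeros, all simple. Indeed, with $v=e^{\rho\beta u}$, it equals $v/(1+v)^{j+2}$ times a polynomial in $v$ of degree at most $j$. So it has at most $j$ zeros with multiplicity. In the other direction, each operator
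\[
\partial+i\beta=e^{-i\beta u}\,\partial\,e^{i\beta u}
\]
adds at least one distinct zero by Rolle's theorem. Here we use $i<\rho$, which makes the function being differentiated vanish at both ends of $\R$.

Choose $\gamma$ with $\rho\beta<\gamma<(j+1)\beta$, and let $E=D\oplus_\gamma W_t$. At level $\beta$, Lemma \ref{lem:glue}(a) gives $2t$ zeros and signs $(+,+)$. At level $\rho\beta$, Lemma \ref{lem:glue}(b) gives $j$ zeros and signs $(+,(-1)^j)$.

The profile $W_{t'}\oplus_0E$ has the same signs as $E$ and $2t'$ more zeros at both levels. Lemma \ref{lem:real} turns it into a game with
\[
s(\beta)=t+t'+1,\qquad s(\rho\beta)=\lfloor\rho/2\rfloor+t'+1 .
\]
Take $t'=b-1-\lfloor\rho/2\rfloor$ and $t=a-1-t'$. Both are nonnegative.

\emph{Case 2: $a\le b$.} Let $D=(\partial+\rho\beta)\delta_0$. Then
\[
D_\beta=\beta\big(\rho-\tanh(\beta u/2)\big)\ell_\beta
\]
is positive with rates $(\beta,\beta)$. By \eqref{eq:step} at level $\rho\beta$, $D_{\rho\beta}$ is positive with rates $(\rho\beta,2\rho\beta)$. Choose $\beta<\gamma<2\rho\beta$ and form $W_{t'}\oplus_0(D\oplus_\gamma W_t)$. In the inner gluing, Lemma \ref{lem:glue}(b) applies at level $\beta$ and Lemma \ref{lem:glue}(a) at level $\rho\beta$. Lemma \ref{lem:real} gives $s(\beta)=t'+1$ and $s(\rho\beta)=t+t'+1$. Take $t'=a-1$ and $t=b-a$. \hfill$\square$

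\subsection{Proof of Theorem \ref{thm:many}}\label{ap:many}

\emph{Part 1.} Fix $\gamma$ with $\beta_k<\gamma<2\beta_1$. Start from $D=\delta_0$ and perform stages $i=k,k-1,\dots,1$. Before stage $i$, the following will hold at each level $\beta_j$:
\begin{itemize}
\item $D$ is regular, with rates $(\beta_j,\beta_j)$ and left sign $+$;
\item if $j\le i$, then $D_{\beta_j}$ is positive everywhere;
\item if $j>i$, then the total count of $D$ is $2a_j-1$.
\end{itemize}

In stage $i$, write $D_{\beta_i}(u)\sim c\beta_ie^{-\beta_iu}$ as $u\to\infty$, where $c>0$. Put $D'=D\oplus_{\beta_i}(-c\delta_0)$. For $j<i$, Lemma \ref{lem:glue}(b) shows that the zero count, rates and signs are unchanged. For $j>i$, Lemma \ref{lem:glue}(a) makes the right sign negative, and adds a zero exactly when that sign was positive. The total count is therefore unchanged. For $j=i$, Lemma \ref{lem:glue}(c) shows that $D'_{\beta_i}$ is positive with right rate $2\beta_i$.

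Now replace $D$ by $D'\oplus_\gamma W_{a_i-1}$. For $j\ne i$ we have $\gamma>\beta_j$, so Lemma \ref{lem:glue}(b) applies. For $j=i$ we have $\gamma<2\beta_i$, so Lemma \ref{lem:glue}(a) gives $2a_i-2$ zeros, signs $(+,+)$ and rates $(\beta_i,\beta_i)$. The total count at level $\beta_i$ is $2a_i-1$, which completes the stage. After stage 1, apply Lemma \ref{lem:real}.

\emph{Part 2.} Let $B=\{\beta_1,\dots,\beta_k\}$ and fix $\gamma>\beta_k$. Call a nonempty set $U\subseteq B$ an \emph{upper set} if it contains every member of $B$ that is an integer multiple of a member of $U$. For such a set, put
\[
Q_U(w)=\prod_{\beta\in U}\ \prod_{1\le i\le\gamma/\beta}(w+i\beta).
\]
By \eqref{eq:tail}, $h_\beta=Q_U(\partial)\ell_\beta$ has left rate $\beta$ for every $\beta\in B$. If $\beta\in U$, its right rate exceeds $\gamma$. If $\beta\notin U$, its right rate is $\beta$, because $Q_U(-\beta)\ne0$.

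We next make all zeros simple. Each $h_\beta$ has finitely many zeros, so we can choose $d$ such that $h_\beta$ and $h_\beta(\cdot-d)$ have no common zero for any $\beta\in B$. Choose $c>0$ such that $-c$ is a critical value of none of the quotients $h_\beta/h_\beta(\cdot-d)$. This excludes only countably many $c$. Then
\[
D_U=Q_U(\partial)(\delta_0+c\,\delta_d)
\]
is regular at each $\beta\in B$, with the rates of $h_\beta$.

For an integer $t_U\ge0$, let $E_U=D_U\oplus_\gamma W_{t_U}$. By Lemma \ref{lem:glue}, at each $\beta\in B$ this profile has rates $(\beta,\beta)$ and signs independent of $t_U$. Its number of zeros is a constant plus $2t_U$ if $\beta\in U$, and a constant otherwise. Join all the $E_U$ by $\oplus_0$ in a fixed order, and apply Lemma \ref{lem:real}. This realizes
\[
s(\beta_i)=c_i+\sum_{U\ni\beta_i}t_U ,
\]
where the positive integers $c_i$ do not depend on the $t_U$.

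Let $C=\max_ic_i$. Under the hypothesis, the numbers $a_i-c_i$ are nonnegative and do not decrease on passing to an integer multiple of the level. Hence each nonempty set $\{\beta_i:a_i-c_i\ge l\}$, for $l=1,2,\dots$, is an upper set. Let $t_U$ be the number of $l$ for which this set equals $U$. Then $s(\beta_i)=a_i$ for all $i$. \hfill$\square$

\subsection{A Zero--Pole Criterion for Total Positivity}\label{ap:zp}

Call a sequence $(c_k)_{k\in\Z}$ $\mathrm{PF}_n$ if all minors of order at most $n$ of the matrix $[c_{i-j}]$ are nonnegative. By the Cauchy--Binet formula, convolution of one-sided sequences preserves this property. A one-sided geometric sequence with positive ratio is $\mathrm{PF}_n$ for every $n$.

\begin{lemma}[One Zero and $n$ Poles]\label{lem:disc}
Let $y_1,\dots,y_n\ge y_0>0$. Define $c_k=0$ for $k<0$ and
\[
\sum_{k\ge0}c_kt^k=\frac{1-y_0t}{(1-y_1t)\cdots(1-y_nt)} .
\]
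Then $(c_k)$ is $\mathrm{PF}_n$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n\ge2$, the sequence is the convolution of a geometric sequence with the sequence for $y_1,\dots,y_{n-1}$. So its minors of order less than $n$ are nonnegative. For $n=1$ this statement is empty. It remains to treat order $n$.

Let $\phi$ be the homomorphism from the ring of symmetric functions to $\R$ that sends the complete symmetric function $\mathsf h_k$ to $c_k$. The Jacobi--Trudi identity \cite[I.5]{macdonald} reads
\[
\mathsf s_{\lambda/\kappa}=\det[\mathsf h_{\lambda_i-\kappa_j-i+j}] .
\]
It shows that every minor of order $n$ is zero or equals $\phi(\mathsf s_{\lambda/\kappa})$, where $\lambda$ has at most $n$ parts. By the Littlewood--Richardson rule \cite[I.9]{macdonald}, $\mathsf s_{\lambda/\kappa}$ is a nonnegative combination of Schur functions $\mathsf s_\nu$ with $\nu\subseteq\lambda$. It therefore suffices to show that $\phi(\mathsf s_\nu)\ge0$ when $\nu$ has at most $n$ parts. If $\nu$ has fewer than $n$ parts, this number is $1$ or a minor of smaller order.

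Suppose that $\nu_n\ge1$. By continuity we may take $y_1,\dots,y_n$ distinct. Put $\Delta_l=\prod_{1\le i\le n,\,i\ne l}(y_l-y_i)$. Lagrange interpolation gives
\[
\mathsf h_k(y_1,\dots,y_n)=\sum_{l=1}^n\frac{y_l^{k+n-1}}{\Delta_l}\qquad(k\ge1-n).
\]
We have $c_k=\mathsf h_k(y)-y_0\mathsf h_{k-1}(y)$, and every index $\nu_i-i+j$ is at least $2-n$. Hence
\[
c_{\nu_i-i+j}=\sum_{l=1}^ny_l^{\nu_i-i+n-1}\cdot\frac{y_l-y_0}{\Delta_l}\cdot y_l^{j-1}.
\]
This is a product of three $n\times n$ matrices, the middle one diagonal. Without the factors $y_l-y_0$, the product would be $[\mathsf h_{\nu_i-1-i+j}(y)]$. Taking determinants,
\[
\phi(\mathsf s_\nu)=\mathsf s_{(\nu_1-1,\dots,\nu_n-1)}(y_1,\dots,y_n)\prod_{l=1}^n(y_l-y_0).
\]
This is nonnegative, since Schur polynomials have nonnegative coefficients.
\end{proof}

The last identity is a case of the factorization formula of Berele and Regev \cite{br}.

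\begin{lemma}[Zero--Pole Criterion]\label{lem:zp}
Let $n\ge2$. Suppose that $0<p_{k,i}\le z_k$ for $k\ge1$ and $1\le i\le n$, and that $\sum_{k,i}p_{k,i}^{-2}<\infty$. Then
\[
\Psi(w)=\prod_{k\ge1}\frac{\omega(w/z_k)}{\prod_{i=1}^n\omega(w/p_{k,i})}
\]
is the transform of a continuous bounded $\mathrm{PF}_n$ density.
\end{lemma}

\begin{proof}
Fix $k$ and $\eta>0$. Apply Lemma \ref{lem:disc} with $y_0=e^{-\eta z_k}$ and $y_i=e^{-\eta p_{k,i}}$, and normalize the sequence to a probability law on $\eta\Z$. As $\eta\to0$, its transform tends to
\[
\frac{1+w/z_k}{\prod_i(1+w/p_{k,i})}.
\]
Convolve finitely many of these laws and translate by a suitable multiple of $\eta$. By L\'evy's continuity theorem, each partial product of $\Psi$ is then the transform of a weak limit of $\mathrm{PF}_n$ laws on $\eta\Z$.

The infinite product converges locally uniformly, so $\Psi$ is the transform of a probability law. Each of its factors has modulus at most one and is $O(1/|w|)$. Thus $\Psi$ is integrable, and the law has a continuous bounded density $\psi$. By a diagonal argument, this law is a weak limit of $\mathrm{PF}_n$ laws $\pi_\eta$ on $\eta\Z$, along a sequence $\eta\to0$.

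Let $I_1<\dots<I_d$ and $J_1<\dots<J_d$ be two families of disjoint bounded intervals, with $d\le n$. Put
\[
M_{ij}=\eta\sum_{u\in I_i\cap\eta\Z}\ \sum_{v\in J_j\cap\eta\Z}\pi_\eta(\{u-v\}).
\]
By multilinearity, $\det M$ is a sum of nonnegative terms. Also,
\begin{align*}
M_{ij}&=\int|J_j\cap(I_i-y)|\,d\pi_\eta(y)+O(\eta)\\
&\longrightarrow\int_{I_i}\int_{J_j}\psi(u-v)\,dv\,du .
\end{align*}
Dividing by the lengths and shrinking the intervals to points gives $\det[\psi(u_i-v_j)]\ge0$.
\end{proof}

\subsection{Counting Zeros with Multiplicity}\label{ap:mult}

\begin{lemma}\label{lem:mult}
Let $k$ be $\ell_\beta$ or the kernel $K$ of \eqref{eq:conv}, and suppose that it is $\mathrm{PF}_n$. Let $h$ be a Borel function of at most linear growth, with $V(h)\le n-1$ and $h\ge1$ on some open interval $I$. If $F=k*h$ is analytic and has finitely many zeros, then their total multiplicity is at most $V(h)$.
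\end{lemma}

\begin{proof}
Let the zeros be $u_l$, with multiplicities $d_l$, and let $d=\sum d_l$. We claim that the $d$ functionals
\[
\varphi\mapsto(k*\varphi)^{(i)}(u_l),\qquad 0\le i<d_l,
\]
are linearly independent on $C_c(I)$. A relation would give $\sum c_{l,i}k^{(i)}(u_l-v)=0$ for $v\in I$, and hence for all $v$, since $k$ is analytic. The transform of $k$ does not vanish, so taking transforms shows that all $c_{l,i}$ are zero. We may thus choose $\varphi_1,\dots,\varphi_d\in C_c(I)$ on which these functionals have an invertible matrix.

For small $\eta>0$, consider the points $u_l+i\eta$ with $0\le i<d_l$. Divided differences on each cluster tend to Taylor coefficients at $u_l$ as $\eta\to0$. Hence there is a combination $\varphi_\eta$ of $\varphi_1,\dots,\varphi_d$, with coefficients tending to zero, such that $k*(h+\varphi_\eta)$ vanishes at all $d$ points.

For small $\eta$, the $d_l$th derivative of this function is nonzero on a fixed neighborhood of $u_l$. By Rolle's theorem, the $d$ zeros are all simple. Since $h+\varphi_\eta$ has the same sign as $h$ everywhere, (F2) gives $d\le V(h)$.
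\end{proof}

\subsection{Building Games with Prescribed Fixed Points}\label{ap:glue}

A \emph{profile} $D$ is a finite real linear combination of Dirac masses and their derivatives. Write $D_\beta=D*\ell_\beta$. For a polynomial $Q$ and $\pm u>0$,
\begin{equation}\label{eq:tail}
Q(\partial)\ell_\beta(u)=\beta\sum_{i\ge1}(-1)^{i-1}i\,Q(\mp i\beta)\,e^{-i\beta|u|}.
\end{equation}
So $D_\beta$ is analytic, and near each end of $\R$ it is a convergent power series in $e^{-\beta|u|}$ without constant term.

If $D_\beta\not\equiv0$, let $c_\pm e^{-\lambda_\pm|u|}$ be the leading terms at $\pm\infty$. We call $(\lambda_-,\lambda_+)$ the left and right \emph{rates}, and the signs of $(c_-,c_+)$ the left and right \emph{signs}. The profile is \emph{regular} at $\beta$ if all zeros of $D_\beta$ are simple. Their number is then finite and is denoted by $z_\beta(D)$. The \emph{total count} of $D$ at $\beta$ is
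\[
z_\beta(D)+\mathbf 1\{c_-<0\}+\mathbf 1\{c_+>0\}.
\]

For profiles $D,E$ and $\gamma\ge0$, define
\[
D\oplus_\gamma E=D+e^{-\gamma T}E(\cdot-T).
\]
Each time this operation is used, $T$ is chosen after $D$, $E$ and $\gamma$, and is large enough for the finitely many levels under discussion.

\begin{lemma}[Gluing]\label{lem:glue}
Let $D$ and $E$ be regular at $\beta$, with rates $(\beta,\lambda)$ and $(\beta,\beta)$. In each case below and for all large $T$, the profile $D\oplus_\gamma E$ is regular at $\beta$ and has the left rate and left sign of $D$.

(a) If $\gamma<\lambda$, it has the right rate and right sign of $E$. It has $z_\beta(D)+z_\beta(E)$ zeros, plus one if the right sign of $D$ differs from the left sign of $E$.

(b) If $\gamma>\lambda=\beta$, it has the right rate, right sign and number of zeros of $D$.

(c) Suppose that $\gamma=\lambda=\beta$, that $D_\beta(u)\sim c\beta e^{-\beta u}$ as $u\to\infty$ with $c>0$, and that $E=-c\delta_0$. Then it has right rate $2\beta$, right sign $+$, and $z_\beta(D)$ zeros.
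\end{lemma}

\begin{proof}
Let $h(u)=D_\beta(u)+e^{-\gamma T}E_\beta(u-T)$. Fix $L$ so large that, for $|u|\ge L$, the functions $D_\beta$, $E_\beta$ and their first derivatives have the signs of their leading terms and are within a factor of two of them.

On $(-\infty,L]$, the second term of $h$ and its derivative are $O(e^{-\beta T}e^{\beta u})$. This is negligible relative to $D_\beta$ on $(-\infty,-L]$, and small in $C^1$ on $[-L,L]$. So $h$ has exactly $z_\beta(D)$ zeros on $(-\infty,L]$, all simple, and has the left rate and sign of $D$.

(a) For $v\ge-L$, the function $e^{\gamma T}D_\beta(T+v)$ and its derivative are $O(e^{-(\lambda-\gamma)T}e^{-\beta v})$, because $\lambda\ge\beta$. As before, $h$ has exactly $z_\beta(E)$ zeros on $[T-L,\infty)$, all simple, and has the right rate and sign of $E$.

On $[L,T-L]$, neither term of $h$ vanishes. The first decreases in modulus and the second increases. If their signs agree, there is no zero. If their signs differ, then $h'$ does not vanish and $h$ has opposite signs at the endpoints. There is then exactly one zero, and it is simple.

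(b) For $u\ge L$, the second term is $O(e^{-(\gamma-\beta)T}e^{-\beta u})$, which is negligible relative to $D_\beta$.

(c) Since $\ell_\beta(v)=\beta e^{-\beta v}\sigma(\beta v)^2$, for $u\ge L$ we have
\[
h(u)=c\beta e^{-\beta u}\big[1-\sigma(\beta(u-T))^2\big]+O(e^{-2\beta u}),
\]
where the error term does not depend on $T$. The bracket is at least $\frac12\min\{1,e^{-\beta(u-T)}\}$. Hence $h>0$ on $[L,\infty)$, provided that $L$ was chosen large enough and $T\ge L$. In the expansion of $h$ at $+\infty$, the coefficient of $e^{-\beta u}$ is zero, and that of $e^{-2\beta u}$ is $2c\beta e^{\beta T}+O(1)>0$.
\end{proof}

Given finitely many levels and an integer $t\ge0$, define $W_t$ by joining the $2t+1$ profiles $\delta_0,-\delta_0,\dots,\delta_0$ successively with $\oplus_0$. By Lemma \ref{lem:glue}(a), at each given level $\beta$ it is regular, with $2t$ zeros, rates $(\beta,\beta)$ and signs $(+,+)$.

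\begin{lemma}[Realization]\label{lem:real}
Let $D$ be regular at each level of a finite set $B\subset(0,\infty)$. There is a game with finitely many types such that, for each $\beta\in B$, all fixed points are hyperbolic and their number is the total count of $D$ at $\beta$.
\end{lemma}

\begin{proof}
Let $h$ be the convolution of $D$ with a smooth probability density supported close enough to $0$. Then $h$ is smooth and compactly supported. For each $\beta\in B$, the function $h*\ell_\beta$ has $z_\beta(D)$ zeros, all simple. Moreover, for some $L>0$ and all $|u|\ge L$, it has the sign of the corresponding end of $D_\beta$, and its derivative is nonzero with $|h*\ell_\beta|$ decreasing in $|u|$. Multiplying $h$ by a positive constant, we may assume that $|h'|\le1$.

Let $M$ be so large that $(-M,M)$ contains the support of $h$. Put $\chi(u)=\max\{-M,\min\{u,M\}\}$ and
\[
G(u)=\frac{M+\chi(u)+h(u)}{2M}.
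\]
This is a distribution function. Take $\delta_{RT}=M$ and $\delta_{SP}=-M$, and let $\tau=-\theta$ have distribution function $G$. Then $m=2M$, and \eqref{eq:F} gives
\[
mF_\beta=h*\ell_\beta+r_\beta,\qquad r_\beta=(\chi-\mathrm{id})*\ell_\beta .
\]
The function $r_\beta$ is odd, has negative derivative, and tends to $-\infty$ as $u\to\infty$. As $M\to\infty$, it tends to zero in $C^1[-L,L]$.

For large $M$, therefore, $F_\beta$ has exactly $z_\beta(D)$ zeros in $[-L,L]$, all simple. If the right sign of $D$ is negative, both terms are negative on $[L,\infty)$. If it is positive, both have negative derivative there and $F_\beta(L)>0$, so there is exactly one further zero, which is simple. In the same way, $(-\infty,-L]$ contains one simple zero if the left sign is negative, and none otherwise. The number of fixed points is thus the total count.

Finally, approximate the law of $\tau$ weakly by finitely supported laws on $(-M,M)$. The vector fields \eqref{eq:dyn} converge in $C^1[0,1]$ for each $\beta\in B$. A close enough approximation therefore has the same numbers of fixed points, all hyperbolic.
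\end{proof}

\end{document}
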